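\documentclass[11pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M(S)^3}
\newcommand{\U}{\mathcal U}
\newcommand{\RR}{\mathcal R}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\av}{av}

\title[Unrectifiable sources on closed surfaces]{Recovering purely 1-unrectifiable sources on a smooth closed surface takes two limits}
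\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} We study the inverse potential problem for an $\R^3$-valued measure on a closed surface, observed from outside. On slender sets, TV-norm regularization is known to recover every measure carried by a purely 1-unrectifiable set as the noise tends to zero. We show that this fails on every closed Lipschitz surface, already for compact supports of Hausdorff dimension at most 1, and that no other one-parameter regularization method is consistent for all measures carried by purely 1-unrectifiable sets. On $C^\infty$ surfaces these measures are nevertheless determined by the data, and a discretized convex scheme with an extra penalty on the normal component recovers each of them in an iterated limit.}

\section{Notation and preliminaries}

Throughout, $\Omega\subset\R^3$ is a bounded Lipschitz domain with connected boundary $S$. We call $S$ a {\em closed surface}, and we call it {\em smooth} if it is of class $C^\infty$. Its area measure is $\sigma$ and its exterior unit normal is $\bs n$. A {\em source} is an element of $\M$, the space of finite $\R^3$-valued Borel measures on $S$. This space carries the total variation norm $\tv{\cdot}$ and the weak-star topology given by the pairing $\langle\bs\phi,\bmu\rangle=\int\bs\phi\cdot d\bmu$ with $C(S)^3$. We fix a metric $\mathfrak d$ that induces the weak-star topology on bounded sets and, following Baratchart, Hardin and Villalobos Guill\'en \cite{Notes}, we use the $R$-distance
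\[
\mathfrak d_R(\bmu,\bnu):=\mathfrak d(\bmu,\bnu)+\bigl|\,\tv\bmu-\tv\bnu\bigr|.
\]

The potential of a source $\bmu$ is the locally integrable function
\[
\Phi_\bmu(x):=\frac1{4\pi}\int\frac{x-y}{|x-y|^3}\cdot d\bmu(y),
\]
which solves $\Delta\Phi_\bmu=\dv\bmu$ in $\R^3$. We say that $\bmu$ is {\em silent} if $\Phi_\bmu=0$ outside $\overline\Omega$. The data lie in a real Hilbert space $\HH$ and are produced by an operator $A\bmu=\int\mathbf K\cdot d\bmu$. We assume that $\mathbf K:S\to\HH^3$ is Lipschitz and that the null space of $A$ consists exactly of the silent sources. In particular, $A$ maps weak-star convergent sequences to norm convergent ones. The main example is the following.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
Let $Q$ be a rectangle in a plane disjoint from $\overline\Omega$, let $\bs v_0$ be a unit vector, and take $\HH=L^2(Q)$ and
\[
A\bmu:=(\bs v_0\cdot\nabla\Phi_\bmu)\big|_Q .
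\]
Up to a physical constant, this is one component of the magnetic field of the magnetization $\bmu$. The kernel is Lipschitz because $Q$ and $S$ are disjoint compact sets. The assumption on the null space is \cite[Lemma 2.3]{BVHNS}, applied to the closed set $\overline\Omega$.
}}
\medskip

A Borel set is {\em purely 1-unrectifiable} if it meets every Lipschitz curve in a set of zero length. We let $\U$ be the class of sources carried by such a set. It contains all countable sums of dipoles $\sum_k\mathbf m_k\delta_{x_k}$ with $\sum_k|\mathbf m_k|<\infty$. A {\em gauge} is a continuous increasing function $h$ on $[0,\infty)$ with $h(0)=0$. We write $H^h_\eps(E)$ for the infimum of $\sum_jh(\diam E_j)$ over countable covers of $E$ by sets of diameter at most $\eps$, and $H^h:=\lim_{\eps\to0}H^h_\eps$. The subclass $\U_h\subset\U$ consists of the sources carried by a purely 1-unrectifiable set that is also $H^h$-null.

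By a {\em method} we mean any family of maps $\RR_\delta:\HH\to\M$ indexed by the noise level $\delta>0$. No continuity or computability is required. A method is {\em consistent} at $\bmu_0$ if
\begin{equation}\label{eq|consistent}
\lim_{\delta\to0}\ \sup_{\|f-A\bmu_0\|_\HH\le\delta}\ \bigl|\langle\bs\phi,\RR_\delta f-\bmu_0\rangle\bigr|=0\qquad\text{for every }\bs\phi\in C(S)^3 .
\end{equation}

Suppose for a moment that $S$ is replaced by a compact {\em slender} set, that is, one with zero volume and connected complement. Baratchart, Villalobos Guill\'en, Hardin, Northington and Saff \cite{BVHNS} proved that minimizing
\begin{equation}\label{eq|crit0}
\|f-A\bmu\|_\HH^2+\lambda\tv\bmu,
\end{equation}
with $\lambda$ suitably tied to $\delta$, is then consistent on $\U$; see also \cite[Section 1.1]{BVH}. The reason is that silent sources on a slender set are divergence-free, while Smirnov's decomposition \cite{Smirnov} implies, for finite $\R^3$-valued measures, that
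\begin{equation}\label{eq|Smirnov}
\dv\bnu=0\text{ in }\R^3\quad\Longrightarrow\quad|\bnu|(E)=0\text{ for every purely 1-unrectifiable }E .
\end{equation}
The notes \cite{Notes} discretize \eqref{eq|crit0}, and \cite{BHV} proves that its minimizer is unique on slender sets. Closed surfaces, which arise in EEG and MEG, are not slender and were left open in \cite[Section 1.2]{BVHNS}. The planar analogue suggests that consistency should persist, because a measure on a rectifiable Jordan curve that is silent from outside is absolutely continuous, by the theorem of F. and M. Riesz.

We show that it does not persist, and we find a substitute. Consider the condition
\begin{equation}\label{eq|gauge}
\liminf_{r\to0}\,h(r)/r=0 .
\end{equation}
Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item On every closed surface there are sources of norm 1, with purely 1-unrectifiable support, that give the same data as sources of arbitrarily small norm. The support can be taken $H^h$-null for any prescribed gauge satisfying \eqref{eq|gauge}, and so of Hausdorff dimension at most 1 (Theorem~\ref{thm|counter}).
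\item On every closed surface, no method is consistent on $\U$, or even on $\U_h$ when \eqref{eq|gauge} holds (Theorem~\ref{thm|nomethod}). For smooth $S$, condition \eqref{eq|gauge} is exactly the obstruction (Corollary~\ref{coro|dichotomy}).
\item If $S$ is smooth, then $A$ is injective on $\U$. Moreover, every member of $\U$ is recovered in the $R$-distance by discrete minimizers of
\begin{equation}\label{eq|critL}
\|f-A\bmu\|_\HH^2+\lambda\|\bmu\|_L,\qquad\|\bmu\|_L:=\tv\bmu+L\tv{\bs n\cdot\bmu},
\end{equation}
if first $\lambda$, the noise and the mesh size tend to zero together, and then $L\to\infty$ (Corollary~\ref{coro|inj} and Theorem~\ref{thm|twolimits}).
\end{enumerate}
By (ii), no rule for choosing $L$ from the data and the noise level can merge the two limits in (iii). We do not know whether $A$ is injective on $\U$ when $S$ is only Lipschitz.

Several ingredients come from elsewhere. Measures that annihilate harmonic gradients were studied by Gustafsson and Khavinson \cite{GK} and by Malinnikova \cite{Mal}. Proposition~\ref{prop|normal} belongs to that subject and we claim no novelty for it; its proof uses the idea of De Philippis and Rindler \cite{DR} of freezing the direction of the measure and combining ellipticity with a weak type estimate. Proposition~\ref{prop|length}, which serves only to show that \eqref{eq|gauge} is sharp, is an analogue of a theorem of \cite{ADHR} on differential constraints, proved here with the classical peak functions of Fatou. The construction behind (i) is in the spirit of Venetian blinds and laminates, and it certifies unrectifiability by locally constant Lipschitz functions, as in \cite{AGPP}. That injectivity need not imply regularizability goes back to Vinokurov \cite{Vin}, and counting the limits that a problem requires is the viewpoint of \cite{Hansen}.

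\section{Silent sources on smooth surfaces}

In this section $S$ is smooth. If $\bnu$ is silent and $u\in C^\infty(\overline\Omega)$, then
\begin{equation}\label{eq|Green}
\langle\nabla u,\bnu\rangle=-\int_\Omega\Phi_\bnu\,\Delta u\,dx .
\end{equation}
To see this, extend $u$ to a test function on $\R^3$ and use $\Delta\Phi_\bnu=\dv\bnu$. We split a source as $\bnu=\bnu_T+\bs n\,\nu_n$, where $\nu_n:=\bs n\cdot\bnu$.

Let $\Lambda$ be the Dirichlet-to-Neumann map of $\Omega$. It is a symmetric pseudodifferential operator of order 1 on $S$ with principal symbol $|\xi|$ \cite[Chapter 7, Section 11]{Taylor}. The harmonic extension $u$ of $\phi\in C^\infty(S)$ lies in $C^\infty(\overline\Omega)$ and satisfies $\nabla u=\nabla_S\phi+(\Lambda\phi)\bs n$ on $S$. Thus \eqref{eq|Green} shows that a silent source satisfies
\begin{equation}\label{eq|DtN}
\Lambda\nu_n=\dv_S\bnu_T
\end{equation}
in the sense of distributions on $S$.

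\begin{lemma}\label{lemma|tangential}
If $\bnu$ is silent and $\nu_n=0$, then $\dv\bnu=0$ in $\R^3$.
\end{lemma}
\begin{proof}
For $\phi\in C_c^\infty(\R^3)$ we have $\langle\nabla\phi,\bnu\rangle=\langle\nabla_S\phi,\bnu_T\rangle$, which vanishes by \eqref{eq|DtN}.
\end{proof}

\begin{prop}\label{prop|normal}
If $S$ is smooth and $\bnu$ is silent, then $\nu_n$ is absolutely continuous with respect to $\sigma$.
\end{prop}
\begin{proof}
Suppose not, and write $\bnu=\bs u|\bnu|$ with $|\bs u|=1$. After changing the sign of $\bnu$ if necessary, Lusin's theorem gives a compact set $K_0$ with $\sigma(K_0)=0<|\bnu|(K_0)$ on which $\bs u$ is continuous and $\bs n\cdot\bs u>0$. On $K_0$ the measure $\nu_n$ is positive, and $\bnu_T=\bs\beta\,\nu_n$ for a continuous tangent field $\bs\beta$. Pick $x_0$ in the support of the restriction of $\nu_n$ to $K_0$, and a smooth real tangent field $\bs b$ on $S$ with $\bs b(x_0)=\bs\beta(x_0)$.

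The operator $\mathcal L\phi:=\Lambda\phi-\dv_S(\phi\,\bs b)$ has principal symbol $|\xi|-i\,\bs b\cdot\xi$. It is therefore elliptic and has a parametrix $\mathcal G$ of order $-1$. Fix $\chi_0\in C^\infty(S)$, supported in a coordinate patch and equal to 1 near $x_0$. The operator $T:=\chi_0\,\mathcal G\dv_S\chi_0$ has order 0.

Let $\eps>0$. Let $K$ be the intersection of $K_0$ with a closed ball centered at $x_0$, so small that $|\bs\beta-\bs b|\le\eps$ on $K$ and $\chi_0=1$ near $K$. The restriction $m$ of $\nu_n$ to $K$ is nonzero, positive and singular. Choose a smooth $\chi:S\to[0,1]$, equal to 1 on $K$ and supported where $\chi_0=1$, such that $|\bnu|(\supp\chi\setminus K)\le\eps\tv m$. With $\bs\rho:=\chi(\bnu_T-\bs b\,\nu_n)$ we have
\begin{equation}\label{eq|small}
\tv{m-\chi\nu_n}\le\eps\tv m,\qquad\tv{\bs\rho}\le(2+\|\bs b\|_\infty)\,\eps\tv m .
\end{equation}
By \eqref{eq|DtN},
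\[
\mathcal L(\chi\nu_n)=\dv_S\bs\rho-\nabla_S\chi\cdot(\bnu_T-\bs b\,\nu_n)+[\mathcal L,\chi]\nu_n ,
\]
where the commutator has order 0. An operator of order $-1$ on $S$ has a kernel that is $O(|x-y|^{-1})$, so it maps measures into $L^1(\sigma)$. Applying $\chi_0\mathcal G$ therefore gives $\chi\nu_n=T\bs\rho+g$ with $g\in L^1(\sigma)$, that is,
\[
m=(m-\chi\nu_n)+T\bs\rho+g .
\]
We read this identity in the coordinate patch. Lemma~\ref{lemma|weaktype} and \eqref{eq|small} yield $\tv m\le C\eps\tv m$, and $C$ is independent of $\eps$ because $T$ and $\bs b$ are. This is impossible for small $\eps$.
\end{proof}

A purely 1-unrectifiable subset of $S$ is $\sigma$-null, by Fubini's theorem in local coordinates. Hence Proposition~\ref{prop|normal} implies that
\begin{equation}\label{eq|additive}
\tv{\bs n\cdot(\bmu_0+\bnu)}=\tv{\bs n\cdot\bmu_0}+\tv{\nu_n}\qquad\text{for }\bmu_0\in\U\text{ and }\bnu\text{ silent}.
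\end{equation}

\begin{corollary}\label{coro|inj}
If $S$ is smooth, then $A$ is injective on $\U$.
\end{corollary}
\begin{proof}
The class $\U$ is a vector space. If $\bnu\in\U$ is silent, then $\nu_n$ is both singular and absolutely continuous, hence zero. Lemma~\ref{lemma|tangential} and \eqref{eq|Smirnov} then give $\bnu=0$.
\end{proof}

\section{GSM spaces and the iterated limit}

For each $\delta>0$, fix a finite Borel partition $\{E_k\}$ of $S$ into sets of diameter at most $\delta$, and probability measures $\omega_k$ with $\omega_k(E_k)=1$. The sources $\sum_k\mathbf m_k\omega_k$, $\mathbf m_k\in\R^3$, form a finite dimensional space $V_\delta$. It is a GSM space (generated by singular measures) in the terminology of \cite{Notes}; dipoles on a grid and piecewise constant densities are examples. The associated projection $P_\delta\bmu:=\sum_k\bmu(E_k)\,\omega_k$ satisfies
\begin{equation}\label{eq|proj}
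\tv{P_\delta\bmu}\le\tv\bmu,\qquad\|A(P_\delta\bmu-\bmu)\|_\HH\le C\delta\tv\bmu,
\end{equation}
because $\mathbf K$ is Lipschitz. If $S$ is smooth, then $|\bs n(x)\cdot\bmu(E_k)|\le|\bs n\cdot\bmu|(E_k)+C\delta|\bmu|(E_k)$ for $x\in E_k$, and so
\begin{equation}\label{eq|projn}
\tv{\bs n\cdot P_\delta\bmu}\le\tv{\bs n\cdot\bmu}+C\delta\tv\bmu .
\end{equation}

For $L\ge0$, let $\RR_{\delta,L}f$ be any minimizer over $V_\delta$ of \eqref{eq|critL} with $\lambda=\delta$. When $S$ is not smooth we only allow $L=0$, which is the criterion \eqref{eq|crit0}.

\begin{lemma}\label{lemma|apriori}
Let $\bmu_0\in\M$, $\|f-A\bmu_0\|_\HH\le\delta$ and $\bmu=\RR_{\delta,L}f$. Then
\[
\delta^{-1}\|f-A\bmu\|_\HH^2+\|\bmu\|_L\le\|\bmu_0\|_L+C\delta,
\]
where $C$ does not depend on $\delta$ or $f$.
\end{lemma}
\begin{proof}
Compare $\bmu$ with $P_\delta\bmu_0$, and use \eqref{eq|proj} and, if $L>0$, \eqref{eq|projn}.
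\end{proof}

\begin{theorem}\label{thm|twolimits}
If $S$ is smooth and $\bmu_0\in\U$, then
\[
\lim_{L\to\infty}\ \limsup_{\delta\to0}\ \sup_{\|f-A\bmu_0\|_\HH\le\delta}\ \mathfrak d_R(\RR_{\delta,L}f,\bmu_0)=0 .
\]
\end{theorem}
\begin{proof}
For $L\ge0$ put
\[
\mathcal C_L:=\bigl\{\bmu_0+\bnu:\ \bnu\text{ silent},\ \tv{\bmu_0+\bnu}+L\tv{\nu_n}\le\tv{\bmu_0}\bigr\},
\qquad\eps_L:=\sup_{\bmu\in\mathcal C_L}\mathfrak d_R(\bmu,\bmu_0).
\]
These sets are weak-star compact and decrease with $L$. If $\bmu_0+\bnu$ belongs to all of them, then $\nu_n=0$. By Lemma~\ref{lemma|tangential} and \eqref{eq|Smirnov}, $\bnu$ and $\bmu_0$ are then mutually singular, so $\tv{\bmu_0}+\tv\bnu\le\tv{\bmu_0}$ and $\bnu=0$. Consequently, if $L_j\to\infty$ and $\bmu_j\in\mathcal C_{L_j}$, then $\bmu_j\to\bmu_0$ weak-star. The norms converge as well, since $\tv{\bmu_j}\le\tv{\bmu_0}$ and the norm is weak-star lower semicontinuous. Thus $\eps_L\to0$, and it suffices to prove that for every $L\ge0$
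\begin{equation}\label{eq|inner}
\limsup_{\delta\to0}\ \sup_{\|f-A\bmu_0\|_\HH\le\delta}\ \mathfrak d_R(\RR_{\delta,L}f,\bmu_0)\le\eps_L .
\end{equation}

Let $\delta_j\to0$, $\|f_j-A\bmu_0\|_\HH\le\delta_j$ and $\bmu_j:=\RR_{\delta_j,L}f_j$. By Lemma~\ref{lemma|apriori} the sequence $\bmu_j$ is bounded and $A\bmu_j\to A\bmu_0$. Consider any subsequence along which $\bmu_j\to\bmu$ weak-star and $\tv{\bmu_j}\to s$. Then $\bnu:=\bmu-\bmu_0$ is silent, and the same lemma gives $s+L\tv{\bs n\cdot\bmu}\le\|\bmu_0\|_L$. By \eqref{eq|additive},
\[
\tv\bmu\le s\le\tv{\bmu_0}-L\tv{\nu_n}.
\]
Hence $\bmu\in\mathcal C_L$, and along the subsequence
\[
\mathfrak d_R(\bmu_j,\bmu_0)\longrightarrow\mathfrak d(\bmu,\bmu_0)+\tv{\bmu_0}-s\le\mathfrak d_R(\bmu,\bmu_0)\le\eps_L .
\]
This proves \eqref{eq|inner}.
\end{proof}

\section{Some oscillatory integrals}\label{sec|osc}

From now on $S$ is only Lipschitz, unless we say otherwise. Let $\mathcal B$ be the set of real functions $u$, harmonic near $\overline\Omega$, with $|\nabla u|\le1$ on $S$. By the maximum principle this bound holds on $\overline\Omega$. Define
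\[
q(\bmu):=\sup_{u\in\mathcal B}\langle\nabla u,\bmu\rangle ,
\]
which is a weak-star lower semicontinuous seminorm on $\M$. By the Hahn--Banach theorem, for each $\bmu$ there is a source $\bmu'$ of norm $q(\bmu)$ that acts as $\bmu$ does on gradients of functions harmonic near $\overline\Omega$. Taking these functions to be $1/|x-\cdot\,|$ with $x\notin\overline\Omega$, we see that $\bmu-\bmu'$ is silent. Thus
\begin{equation}\label{eq|HB}
A\bmu'=A\bmu,\qquad\tv{\bmu'}=q(\bmu).
\end{equation}

We shall estimate $q$ in local coordinates. After a rigid motion, any given point of $S$ has a neighborhood
\[
Z=\{x=(y,x_3):\ y\in D,\ |d(x)|<d_0\},\qquad d(x):=\varphi(y)-x_3,
\]
in which $\Omega$ is given by $d>0$. Here $D\subset\R^2$ is an open disk centered at 0 and $\varphi$ is Lipschitz; it is smooth if $S$ is. Rotations about the $x_3$-axis preserve this description. Put
\[
X(y):=(y,\varphi(y)),\qquad\ell:=(1+\|\nabla\varphi\|_\infty^2)^{1/2}.
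\]
To $\bs F\in L^1(D)^2$ we attach the tangential source $\widehat{\bs F}$, defined as the image under $X$ of the measure $(\bs F,\bs F\cdot\nabla\varphi)\,dy$, and we write $q(\bs F)$ for $q(\widehat{\bs F})$. For $u\in\mathcal B$ the function $U:=u\circ X$ is $\ell$-Lipschitz, and
\begin{equation}\label{eq|lift}
\langle\nabla u,\widehat{\bs F}\rangle=\int_D\bs F\cdot\nabla U\,dy,\qquad q(\bs F)\le\tv{\widehat{\bs F}}\le\ell\|\bs F\|_1 .
\end{equation}

Given $g=(g_1,g_2):D\to\R^2$ with $|g|\le\|\nabla\varphi\|_\infty$, let $J_g:=(1+|g|^2)^{1/2}$ and consider the orthonormal frame
\[
\bs n_g:=\frac{(-g_1,-g_2,1)}{J_g},\qquad\bs t_g:=\frac{(1,0,g_1)}{(1+g_1^2)^{1/2}},\qquad\bs s_g:=\bs n_g\times\bs t_g .
\]
We regard functions of $y$ as functions on $Z$ that do not depend on $x_3$. The vector $(0,1,0)$ is orthogonal to $\bs t_g$, so
\begin{equation}\label{eq|e2}
(0,1,0)=c_g\bs s_g+c_g'\bs n_g,\qquad\text{where }c_g=(1+g_1^2)^{1/2}/J_g\ge1/\ell .
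\end{equation}
Define the complex phase
\[
\zeta_g(x):=x_2+(c'_g+ic_g)\,d(x)/J_g .
\]
It equals $x_2$ on $S\cap Z$. Since $\nabla d=-J_g\bs n_g+(\nabla\varphi-g,0)$, for smooth $g$ we have
\begin{equation}\label{eq|phase}
\operatorname{Im}\zeta_g\ge d/\ell^2,\qquad\bigl|\nabla\zeta_g-c_g(\bs s_g-i\bs n_g)\bigr|\le|\nabla\varphi-g|+C_g\,d
\end{equation}
almost everywhere in $\Omega\cap Z$, as long as $y$ stays in a fixed compact subset of $D$. We omit the subscript when $g=\nabla\varphi$. Scalar products of complex vectors are bilinear.

\begin{lemma}\label{lemma|frequency}
For every $f\in L^1(D)$,
\[
\lim_{M\to+\infty}\ \sup_{u\in\mathcal B}\ \Bigl|\int_Df(y)\,e^{iMy_2}\,(\bs s+i\bs n)\cdot\nabla u(X(y))\,dy\Bigr|=0 .
\]
\end{lemma}
\begin{proof}
The supremum is at most $\|f\|_1$ for all $M$, so by density it is enough to treat $Jf$ with $f\in C_c^\infty(D)$. Let $g$ be smooth, with $|g|\le\|\nabla\varphi\|_\infty$, and put $\bs B:=\nabla u\times\bs t_g-i\nabla u$. Then $|\bs B|\le2$. Since $\nabla u$ has zero curl and zero divergence, $\dv\bs B=-\nabla u\cdot\curl\bs t_g$. From $\bs t_g\times\bs s_g=\bs n_g$ and $\bs t_g\times\bs n_g=-\bs s_g$ we get
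\begin{equation}\label{eq|B}
(\bs s_g-i\bs n_g)\cdot\bs B=0,\qquad\bs n_g\cdot\bs B=-(\bs s_g+i\bs n_g)\cdot\nabla u .
\end{equation}
Take $\kappa\in C_c^\infty(-d_0,d_0)$ with values in $[0,1]$ and $\kappa(0)=1$. By \eqref{eq|phase} and the first identity in \eqref{eq|B}, the Lipschitz field $\bs Y:=f\,\kappa(d)\,e^{iM\zeta_g}\bs B$ satisfies
\[
|\dv\bs Y|\le\bigl(2M|f|\,|\nabla\varphi-g|+C_{f,g}(1+Md)\bigr)\,e^{-Md/\ell^2}
\]
almost everywhere in $\Omega\cap Z$, with a constant independent of $u$ and $M$. We apply the divergence theorem and integrate first in $x_3$, which gives
\[
\Bigl|\int_DJf\,e^{iMy_2}\,\bs n\cdot\bs B(X(y))\,dy\Bigr|\le2\ell^2\int_D|f|\,|\nabla\varphi-g|\,dy+\frac{C'_{f,g}}M .
\]
The frame is a Lipschitz function of the value of $g$, so the second identity in \eqref{eq|B} shows that $|\bs n\cdot\bs B+(\bs s+i\bs n)\cdot\nabla u|\le C|\nabla\varphi-g|$. The upper limit that we have to estimate is therefore at most $C_\ell\int|f|\,|\nabla\varphi-g|\,dy$. This is arbitrarily small when $g$ is a suitable mollification of $\nabla\varphi$.
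\end{proof}

Below, periodic functions have period $2\pi$, and $\av(k)$ is the mean of $k$ over a period. Given a unit vector $\bs v\in\R^2$, we let $\bs v^\perp$ be its rotation by $\pi/2$ and write $k_M(y):=k(M\bs v^\perp\cdot y)$. Thus $k_M$ is a pattern of stripes parallel to $\bs v$. Oscillating fields directed along the stripes are nearly divergence-free. Those directed across the stripes are not, but on a closed surface they can be traded for normal sources with the conjugate profile, and these may be much smaller because conjugation is unbounded on $L^1$.

\begin{lemma}\label{lemma|stripes}
\begin{enumerate}[label=(\alph*)]
\item If $k$ is smooth and periodic with $\av(k)=0$, and $f\in C_c^\infty(D)$, then
\[
\Bigl|\int fk_M\,dy\Bigr|\le\frac{2\pi}M\av(|k|)\,\|\nabla f\|_1,\qquad q(fk_M\bs v)\le\frac{2\pi\ell}M\av(|k|)\,\|\nabla f\|_1 .
\]
\item For every $\eta>0$ there is a smooth odd periodic function $k$, nonnegative on $[0,\pi]$, vanishing near $\pi\mathbb Z$ and with $\av(|k|)=1$, such that for all $\bs v$ and all $f\in C_c^\infty(D)$
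\[
\limsup_{M\to\infty}\,q(fk_M\bs v^\perp)\le\eta\|f\|_1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
After a rotation, $\bs v=(1,0)$ and $\bs v^\perp=(0,1)$.

(a) The primitive $\tilde k(s):=\int_0^sk$ is periodic and bounded by $2\pi\av(|k|)$. The first inequality follows on integrating by parts in $y_2$. For the second, recall that $\int\partial_2w\,\partial_1U=\int\partial_1w\,\partial_2U$ when $w\in C_c^\infty(D)$ and $U$ is Lipschitz. With $w=f\tilde k_M/M$ this reads
\[
\int fk_M\,\partial_1U\,dy=\frac1M\int\tilde k_M\,(\partial_1f\,\partial_2U-\partial_2f\,\partial_1U)\,dy,
\]
and we conclude by \eqref{eq|lift}. By density, it also follows that
\begin{equation}\label{eq|along}
q(fk_M\bs v)\to0\quad\text{as }M\to\infty,\qquad\text{for all }f\in L^1(D).
\end{equation}

(b) For $0<r<1$ define real periodic functions $\mathsf P$ and $\mathsf Q$ by $\mathsf P(s)+i\mathsf Q(s)=2\sum_{j\ge1}r^je^{ijs}$. Since $\mathsf P+1$ is the Poisson kernel, $\av(|\mathsf P|)\le2$, whereas
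\[
\mathsf Q(s)=\frac{2r\sin s}{1-2r\cos s+r^2},\qquad\av(|\mathsf Q|)=\frac2\pi\log\frac{1+r}{1-r}.
\]
Apply Lemma~\ref{lemma|frequency} to $f/c$ at the frequencies $jM$, sum the absolutely convergent series, and take imaginary parts. We find that
\[
\int\frac fc\,(\mathsf Q_M\,\bs s+\mathsf P_M\,\bs n)\cdot\nabla u(X(y))\,dy\longrightarrow0,\qquad\text{uniformly in }u\in\mathcal B .
\]
The tangent vector $\partial_2X$ has second coordinate 1, so \eqref{eq|e2} gives $\partial_2X=c^{-1}\bs s+\tau\,\partial_1X$ with $\tau$ bounded. Hence $\partial_2U=c^{-1}\bs s\cdot\nabla u(X)+\tau\,\partial_1U$. The contribution of $\tau\,\partial_1U$ tends to zero by \eqref{eq|along}, and therefore
\[
\limsup_{M\to\infty}\,q(f\mathsf Q_M\bs v^\perp)\le\ell\lim_{M\to\infty}\int|f|\,|\mathsf P_M|\,dy\le2\ell\|f\|_1 .
\]
Choose $r$ so that $2\ell/\av(|\mathsf Q|)\le\eta/2$. The function $k^*:=\mathsf Q/\av(|\mathsf Q|)$ is odd and nonnegative on $[0,\pi]$, so there is a $k$ of the required form with $\av(|k-k^*|)\le\eta/(2\ell)$. By \eqref{eq|lift}, replacing $k^*$ with $k$ adds at most $\eta\|f\|_1/2$ to the upper limit.
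\end{proof}

\section{Failure of TV-norm regularization}

We keep the coordinates of Section~\ref{sec|osc} and fix a gauge $h$ satisfying \eqref{eq|gauge}. We also fix a divergence-free field $\bs F_*\in C_c^\infty(D)^2$ with $\int|\bs F_*|^2\,dy=1$. By \eqref{eq|lift}, $q(\bs F_*)=0$. Our plan is to move $\bs F_*$ onto a purely 1-unrectifiable set by steps that are small for the seminorm
\[
p(\bs F):=q(\bs F)+\Bigl|\int\bs F_*\cdot\bs F\,dy\Bigr| .
\]
The second term prevents the limit from vanishing. Note that $p$ is continuous on $L^1(D)^2$.

A field is {\em simple} if it is a finite sum $\bs F=\sum_if_i\bs v_i$, where the $\bs v_i\in\R^2$ are unit vectors and the $f_i\in C_c^\infty(D)$ are nonnegative with pairwise disjoint supports. Simple fields are dense in $L^1(D)^2$. A {\em pair} $(\bs F,\psi)$ consists of a simple field and a function $\psi\in C^\infty(\R^2)$ with $|\nabla\psi|\le2$, such that near each $\supp f_i$ the gradient $\nabla\psi$ is a constant $\bs\xi_i$ with $|\bs\xi_i|\le3/2$. The {\em slope} of the pair is $\max_i|\bs\xi_i\cdot\bs v_i|$, and the pair is {\em aligned} if each $\bs\xi_i$ is a multiple of $\bs v_i$. A pair $(\bs F',\psi')$ is an {\em $\eps$-refinement} of $(\bs F,\psi)$ if
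\[
\supp\bs F'\subset\supp\bs F,\qquad p(\bs F'-\bs F)\le\eps,\qquad\|\psi'-\psi\|_\infty\le\eps .
\]

The next two proofs modify each term $f_i\bs v_i$ separately. To do so we choose smooth functions $\chi_i$ with values in $[0,1]$ and pairwise disjoint compact supports, such that $\chi_i=1$ near $\supp f_i$ and $\nabla\psi=\bs\xi_i$ on $\supp\chi_i$. As there are finitely many terms and $\eps$ is arbitrary, it is enough to describe the modification of one term, and we drop the index $i$.

\begin{lemma}\label{lemma|thin}
For every $\eps>0$, every pair $(\bs F,\psi)$ has an aligned $\eps$-refinement $(\bs F',\psi')$ of no larger slope such that
\[
\|\bs F'\|_1\le\|\bs F\|_1+\eps,\qquad H^h_\eps\bigl(X(\supp\bs F')\bigr)\le\eps .
\]
\end{lemma}
\begin{proof}
Write $\bs\xi=a\bs v+b\bs v^\perp$. Fix a smooth periodic function $\gamma$ of mean zero, with values in $[-1/4,1]$ and equal to 1 on some interval $[-s_0,s_0]$, and let $\Gamma$ be a primitive of $\gamma$. For $0<\eta<s_0$, let $w\ge0$ be smooth and periodic, of mean 1, and supported in $[-\eta,\eta]+2\pi\mathbb Z$. Replace $f\bs v$ by $fw_M\bs v$, and put
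\[
\psi':=\psi-b\,\chi\,\Gamma_M/M .
\]
On $\supp\chi$ we have $\nabla\psi'=a\bs v+b(1-\chi\gamma_M)\bs v^\perp+O(1/M)$, whose norm is at most $15/8+O(1/M)$. Near the support of $fw_M$ we have exactly $\nabla\psi'=a\bs v$.

Since $\av(|w-1|)\le2$, Lemma~\ref{lemma|stripes}(a) shows that $p(fw_M\bs v-f\bs v)$ and $\int fw_M-\int f$ are $O(1/M)$, uniformly in $\eta$ and $w$. We can thus fix $M$, independently of $\eta$ and $w$, so that all requirements other than the bound on $H^h_\eps$ are met.

With $M$ fixed, the support of $fw_M$ is covered by at most $C_M/\eta$ squares of side $2\eta/M$. Its image under $X$ is then covered by at most $C'_M/r$ sets of diameter at most $r:=3\ell\eta/M$. By \eqref{eq|gauge}, we may choose $\eta$ so that both $r$ and $C'_Mh(r)/r$ are as small as we wish.
\end{proof}

\begin{lemma}\label{lemma|split}
Let $(\bs F,\psi)$ be an aligned pair of slope $a_0\le1$, and let $\theta,\eps>0$. There is an $\eps$-refinement $(\bs F',\psi')$ of slope at most $\max(a_0-\theta,0)$ such that
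\[
\|\bs F'\|_1\le(1+\theta^2)^{1/2}\|\bs F\|_1+\eps .
\]
\end{lemma}
\begin{proof}
Here $\bs\xi=a\bs v$ with $|a|\le a_0$. Take $k$ from Lemma~\ref{lemma|stripes}(b), for a small $\eta$. Its positive and negative parts $k^+$ and $k^-$ are smooth and have disjoint supports. Replace $f\bs v$ by
\[
\bs G:=f\,|k|_M\,\bs v+\theta f\,k_M\,\bs v^\perp=f\,k^+_M\,(\bs v+\theta\bs v^\perp)+f\,k^-_M\,(\bs v-\theta\bs v^\perp).
\]
This is a simple field with directions $\bs v^\pm:=(1+\theta^2)^{-1/2}(\bs v\pm\theta\bs v^\perp)$. Both $k$ and $|k|-1$ have mean zero, so Lemma~\ref{lemma|stripes} gives
\[
\lim_{M\to\infty}\|\bs G\|_1=(1+\theta^2)^{1/2}\|f\|_1,\qquad\limsup_{M\to\infty}\,p(\bs G-f\bs v)\le\theta\eta\|f\|_1 .
\]

Let $\gamma$ be smooth, odd and periodic, with $|\gamma|\le1$ and $\gamma=\pm1$ near $\supp k^\pm$, and let $\Gamma$ be a primitive of $\gamma$. Put
\[
b:=-\operatorname{sign}(a)\min(1,|a|/\theta),\qquad\psi':=\psi+b\,\chi\,\Gamma_M/M .
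\]
On $\supp\chi$ we have $\nabla\psi'=a\bs v+b\chi\gamma_M\bs v^\perp+O(1/M)$, whose norm is at most $\sqrt2+O(1/M)$. Near the support of $fk_M^\pm$, this gradient is the constant $\bs\xi^\pm:=a\bs v\pm b\bs v^\perp$. It has norm at most $\sqrt2<3/2$, and
\[
|\bs\xi^\pm\cdot\bs v^\pm|=\frac{|a+b\theta|}{(1+\theta^2)^{1/2}}\le\max(|a|-\theta,0).
\]
It remains to take $\eta$ small and then $M$ large.
\end{proof}

In Lemma~\ref{lemma|split} the slope drops by $\theta$ while the mass grows only by a factor $1+O(\theta^2)$. Many small steps therefore remove the slope at almost no cost.

\begin{prop}\label{prop|stage}
Let $\bs F$ be simple, $j\in\{1,2\}$ and $\eps>0$. The pair $(\bs F,y_j)$ has an $\eps$-refinement $(\bs F',\psi)$ such that $\nabla\psi=0$ on $\supp\bs F'$ and
\[
\|\bs F'\|_1\le\|\bs F\|_1+\eps,\qquad H^h_\eps\bigl(X(\supp\bs F')\bigr)\le\eps .
\]
\end{prop}
\begin{proof}
The pair $(\bs F,y_j)$ has slope at most 1. Apply Lemma~\ref{lemma|thin} to it. Then apply, $N$ times over, Lemma~\ref{lemma|split} with $\theta=1/N$ followed by Lemma~\ref{lemma|thin}. If each step is performed with tolerance $\eps'$, we obtain a $(2N+1)\eps'$-refinement $(\bs F',\psi)$. It is aligned and has slope 0, so $\nabla\psi=0$ on $\supp\bs F'$. Moreover,
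\[
\|\bs F'\|_1\le(1+N^{-2})^{N/2}\bigl(\|\bs F\|_1+(2N+1)\eps'\bigr),
\]
and the last step gives $H^h_{\eps'}(X(\supp\bs F'))\le\eps'$. Since $(1+N^{-2})^{N/2}\to1$, it suffices to take $N$ large and then $\eps'$ small.
\end{proof}

\begin{theorem}\label{thm|counter}
Let $S$ be a closed Lipschitz surface and $h$ a gauge satisfying \eqref{eq|gauge}. There is $\bs\Theta\in C(S)^3$ with the following property. For every $\eps>0$ there exist sources $\bmu$ and $\bmu'$ such that
\begin{enumerate}[label=(\alph*)]
\item the compact set $\supp\bmu$ is purely 1-unrectifiable and $H^h$-null,
\item $\tv\bmu=1$ and $\langle\bs\Theta,\bmu\rangle\ge1$,
\item $A\bmu=A\bmu'$ and $\tv{\bmu'}\le\eps$.
\end{enumerate}
In particular, for $f=A\bmu$ and any $\lambda>0$, every minimizer of \eqref{eq|crit0} over $\M$ has norm at most $\eps$, and $\limsup_{\delta\to0}\tv{\RR_{\delta,0}f}\le\eps$.
\end{theorem}
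\begin{proof}
Let $0<\eta<1/2$. Choose a simple field $\bs F_0$ with $p(\bs F_0-\bs F_*)\le\eta/2$ and $\|\bs F_0\|_1\le\|\bs F_*\|_1+\eta/2$. For $m\ge1$, let $(\bs F_m,\psi_m)$ be obtained from $\bs F_{m-1}$ by Proposition~\ref{prop|stage}, with tolerance $2^{-m-1}\eta$, and with $j=1$ for odd $m$ and $j=2$ for even $m$. Then
\begin{equation}\label{eq|Fm}
p(\bs F_m-\bs F_*)\le\eta,\qquad\tv{\widehat{\bs F}_m}\le C_0:=\ell\,(\|\bs F_*\|_1+1).
\end{equation}
The compact sets $\supp\bs F_m$ decrease to a compact set $K\subset D$, and $H^h(X(K))=0$.

We claim that $K$ is purely 1-unrectifiable. Let $z=(z_1,z_2):[0,1]\to\R^2$ be Lipschitz. The functions $\psi_m\circ z$ are uniformly Lipschitz, and they converge uniformly to $z_1$ along odd $m$ and to $z_2$ along even $m$. Hence their derivatives converge weak-star in $L^\infty(0,1)$ to $z_1'$ and $z_2'$ respectively. These derivatives vanish almost everywhere on $z^{-1}(K)$, because $\nabla\psi_m=0$ on $K$. So $z'=0$ almost everywhere on $z^{-1}(K)$, and $K\cap z([0,1])$ has zero length, as claimed. Since $X$ is Lipschitz and is inverted by the projection onto $\R^2$, the set $X(K)$ is purely 1-unrectifiable too.

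Let $\widetilde\bmu$ be a weak-star cluster point of the $\widehat{\bs F}_m$. It is supported in $X(K)$. Put $\bs\Theta_0(x):=(\bs F_*(x_1,x_2),0)$. From \eqref{eq|Fm}, the lower semicontinuity of $q$, and the equalities $q(\bs F_*)=0$ and $\int|\bs F_*|^2=1$, we obtain
\[
q(\widetilde\bmu)\le\eta,\qquad\langle\bs\Theta_0,\widetilde\bmu\rangle\ge\frac12,\qquad\frac1{2\|\bs F_*\|_\infty}\le\tv{\widetilde\bmu}\le C_0 .
\]
Thus $\bmu:=\widetilde\bmu/\tv{\widetilde\bmu}$ satisfies (a) and (b) with $\bs\Theta:=2C_0\bs\Theta_0$, which does not depend on $\eta$. As $q(\bmu)\le2\|\bs F_*\|_\infty\,\eta$, property (c) follows from \eqref{eq|HB} when $\eta$ is small.

The assertion on minimizers of \eqref{eq|crit0} follows by comparing them with $\bmu'$, and the one on $\RR_{\delta,0}$ follows from Lemma~\ref{lemma|apriori} with $\bmu_0=\bmu'$.
\end{proof}

\begin{rmk}
Because $\eps$ is arbitrary, the defect is shared by every penalty that is bounded above and below by positive multiples of the TV-norm. This includes the weighted norms of \cite{BHV} and, on smooth surfaces, $\|\cdot\|_L$ for each fixed $L$.
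\end{rmk}

\section{Nonexistence of consistent methods}

The sources of Theorem~\ref{thm|counter} obstruct all methods, whether or not they come from a penalty.

\begin{theorem}\label{thm|nomethod}
Let $S$ be a closed Lipschitz surface and $h$ a gauge satisfying \eqref{eq|gauge}. Suppose that a method $\RR_\delta$ is consistent at every source of norm at most 2 whose support is purely 1-unrectifiable and $H^h$-null. Then there are a countable sum of dipoles $\bs\alpha$, with $\tv{\bs\alpha}\le1$, and a field $\bs\Theta\in C(S)^3$ such that
\[
\limsup_{\delta\to0}\ \langle\bs\Theta,\RR_\delta A\bs\alpha-\bs\alpha\rangle\ge\frac12 .
\]
Consequently, no method is consistent on $\U_h$, and none is consistent on $\U$.
\end{theorem}
\begin{proof}
Let $\bs\Theta$ be given by Theorem~\ref{thm|counter}. We construct finite sums of dipoles $\bs\alpha_j$ with $\tv{\bs\alpha_j}\le1-2^{1-j}$, and numbers $\delta_j>0$, starting from $\bs\alpha_1=0$.

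Suppose that $\bs\alpha_j$ and $\delta_1,\dots,\delta_{j-1}$ have been chosen. Take $0<\eps_j\le2^{-j}$ such that
\begin{equation}\label{eq|epsj}
\|A\|\,\eps_j\le2^{-j}\delta_i\qquad\text{for all }i<j,
\end{equation}
and let $\bmu_j,\bmu_j'$ be the sources that Theorem~\ref{thm|counter} provides for $\eps=\eps_j$. By hypothesis the method is consistent at $\bs\beta_j:=\bs\alpha_j+\bmu_j$. Hence there is $0<\delta_j\le2^{-j}$ such that
\begin{equation}\label{eq|fooled}
\|f-A\bs\beta_j\|_\HH\le\delta_j\quad\Longrightarrow\quad\langle\bs\Theta,\RR_{\delta_j}f\rangle\ge\langle\bs\Theta,\bs\beta_j\rangle-\frac12\ge\langle\bs\Theta,\bs\alpha_j\rangle+\frac12 .
\end{equation}
Next, project $\bmu_j'$ onto dipoles on a fine grid. By \eqref{eq|proj}, this gives a finite sum of dipoles $\bmu_j''$ with $\tv{\bmu_j''}\le\eps_j$ and $\|A\bmu''_j-A\bmu_j'\|_\HH\le\delta_j/2$. Put $\bs\alpha_{j+1}:=\bs\alpha_j+\bmu_j''$. Since $A\bmu_j'=A\bmu_j$, we have $\|A\bs\alpha_{j+1}-A\bs\beta_j\|_\HH\le\delta_j/2$.

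The $\bs\alpha_j$ converge in norm to a countable sum of dipoles $\bs\alpha$ of norm at most 1. By \eqref{eq|epsj},
\[
\|A\bs\alpha-A\bs\beta_j\|_\HH\le\frac{\delta_j}2+\sum_{k>j}\|A\|\,\eps_k\le\delta_j\qquad\text{for every }j .
\]
So \eqref{eq|fooled} applies to $f=A\bs\alpha$ for every $j$, and the conclusion follows on letting $j\to\infty$. The last assertion holds because $\bs\alpha$, and all the sources in the hypothesis, belong to $\U_h$.
\end{proof}

To see that condition \eqref{eq|gauge} cannot be weakened, we need one more property of silent sources.

\begin{prop}\label{prop|length}
Let $S$ be smooth and $\bnu$ silent. Then $|\bnu|(E)=0$ for every Borel set $E\subset S$ of zero length.
\end{prop}
\begin{proof}
We may assume that $E$ is compact and lies in a neighborhood $Z$ as in Section~\ref{sec|osc}. Its projection $N$ onto the $x_2$-axis is a compact null set. By a theorem of Fatou \cite[Chapter 6]{Hoffman}, there is a function $G$, continuous on the closed upper half-plane and holomorphic inside, with $G=1$ on $N$ and $|G|<1$ elsewhere.

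Put $G_j(z):=G(z+i\eta_j)^j$, where $\eta_j>0$ is so small that $|G_j-G^j|\le1/j$ for $|z|\le j$, $\operatorname{Im}z\ge0$. On the closed half-plane, $|G_j|\le1$ and $G_j$ tends pointwise to the indicator function of $N$. The primitives $W_j(z):=\int_i^zG_j$ are locally uniformly bounded there and tend pointwise to 0. In the open half-plane, $|G_j'(z)|\le1/\operatorname{Im}z$ and $G_j'\to0$.

Let $\chi\in C_c^\infty(Z)$ and $u_j:=\chi\,W_j(\zeta)\in C^\infty(\overline\Omega)$. Then
\[
\Delta u_j=\chi\,G_j'(\zeta)\,\nabla\zeta\cdot\nabla\zeta+G_j(\zeta)\,(\chi\Delta\zeta+2\nabla\chi\cdot\nabla\zeta)+W_j(\zeta)\,\Delta\chi .
\]
Since $(\bs s-i\bs n)\cdot(\bs s-i\bs n)=0$, estimate \eqref{eq|phase} with $g=\nabla\varphi$ gives $|\nabla\zeta\cdot\nabla\zeta|\le C\operatorname{Im}\zeta$ on $\Omega\cap\supp\chi$. Thus $\Delta u_j$ is uniformly bounded and tends pointwise to 0 in $\Omega$. Passing to the limit in \eqref{eq|Green} by dominated convergence, we get
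\[
\int_{\{x_2\in N\}}\chi\,c\,(\bs s-i\bs n)\cdot d\bnu=0 .
\]
As $\chi$ is arbitrary, the real measures $\bs s\cdot\bnu$ and $\bs n\cdot\bnu$ have zero restriction to $E$. By \eqref{eq|e2}, so does the second component of $\bnu$. Rotating the coordinates by $\pi/2$ about the $x_3$-axis gives the same for the first component. The third component of $\bs n$ does not vanish in $Z$, and hence $|\bnu|(E)=0$.
\end{proof}

\begin{corollary}\label{coro|dichotomy}
Let $S$ be smooth and $h$ a gauge. There is a method that is consistent on $\U_h$ if and only if $\liminf_{r\to0}h(r)/r>0$. In that case $\RR_{\delta,0}$ is such a method.
\end{corollary}
\begin{proof}
Necessity is Theorem~\ref{thm|nomethod}. If the lower limit is positive, then every $\bmu_0\in\U_h$ is carried by a set of zero length, so by Proposition~\ref{prop|length} it is singular with respect to every silent source. The set $\mathcal C_0$ in the proof of Theorem~\ref{thm|twolimits} then reduces to $\{\bmu_0\}$, and \eqref{eq|inner} with $L=0$ implies \eqref{eq|consistent}.
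\end{proof}

\begin{rmk}
Theorem~\ref{thm|nomethod} sets two subclasses of $\U$ against each other, and on a smooth surface each of them alone has a consistent method. For countable sums of dipoles this follows from Corollary~\ref{coro|dichotomy}.

For sources whose closed support is purely 1-unrectifiable one can proceed as follows. Enumerate as $\mathcal K_1,\mathcal K_2,\dots$ the weak-star compact sets $\{\bmu:\ \supp\bmu\subset S\setminus O,\ \tv\bmu\le m\}$, where $m\in\mathbb N$ and $O$ ranges over a countable base of nonempty open subsets of $S$. Given $f$ and $\delta$, find the first $\mathcal K_j$ that contains a source with $\|f-A\bmu\|_\HH\le\delta$, and return such a source of least norm. Return 0 if there is none.

Let $\supp\bmu_0$ be purely 1-unrectifiable, hence nowhere dense in $S$, and let $j_0$ be the first index with $A\bmu_0\in A\mathcal K_{j_0}$. The sets $A\mathcal K_j$ are closed, so $j_0$ is the index selected whenever $\|f-A\bmu_0\|_\HH\le\delta$ and $\delta$ is small. If $\bmu\in\mathcal K_{j_0}$ and $A\bmu=A\bmu_0$, then $\bmu-\bmu_0$ is supported in a proper closed subset of $S$. The complement of that subset in $\R^3$ is connected, so the potential of $\bmu-\bmu_0$ vanishes there and $\dv(\bmu-\bmu_0)=0$. By \eqref{eq|Smirnov}, $|\bmu|=|\bmu_0|+|\bmu-\bmu_0|$. It follows that $\bmu_0\in\mathcal K_{j_0}$, that the returned sources have norm at most $\tv{\bmu_0}$, and that their only weak-star cluster point as $\delta\to0$ is $\bmu_0$.
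\end{rmk}

\appendix
\section{}

The following consequence of Calder\'on--Zygmund theory was used in Proposition~\ref{prop|normal}.

\begin{lemma}\label{lemma|weaktype}
Let $T$ be a pseudodifferential operator on $\R^2$, from vector fields to scalar functions, with symbol in $S^0_{1,0}$. There is a constant $C$ with the following property. If $m$, $m'$ and $\bs\rho$ are finite compactly supported measures, $m$ is positive and singular, and
\[
m=m'+T\bs\rho+g\qquad\text{for some }g\in L^1(\R^2),
\]
then $\tv m\le C\,(\tv{m'}+\tv{\bs\rho})$.
\end{lemma}
\begin{proof}
Fix a nonnegative $\phi\in C_c^\infty(\R^2)$ that equals 1 on the disk of radius 2 about the origin, and put $\phi_j(x):=4^j\phi(2^jx)$. For a distribution $w$ let
\[
w^*:=\sup_{j\ge0}|\phi_j*w|,\qquad[w]:=\limsup_{t\to\infty}\,t\,\bigl|\{w^*>t\}\bigr| .
\]
Then $[m]\le3\,([m']+[T\bs\rho]+[g])$. The Hardy--Littlewood theorem gives $[m']\le C\tv{m'}$. It also gives $[g]=0$, on splitting $g$ into a bounded part and a part of small $L^1$-norm.

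The operators $T_j\bs\rho:=\phi_j*T\bs\rho$ have symbols that are bounded in $S^0_{1,0}$ uniformly in $j$. Their kernels thus satisfy $|\nabla K_j(x,y)|\le C|x-y|^{-3}$ with $C$ independent of $j$ \cite[Chapter VI, Sections 3 and 4]{Stein}. The operator $\bs\rho\mapsto\sup_j|T_j\bs\rho|$ is bounded on $L^2$, since $T$ and the maximal function are. By the vector-valued Calder\'on--Zygmund theorem \cite[Chapter I, Sections 5 and 6.4]{Stein}, it is of weak type $(1,1)$. Each $K_j$ is smooth, so the weak type bound passes to measures by mollification and Fatou's lemma. Hence $[T\bs\rho]\le C\tv{\bs\rho}$.

It remains to bound $[m]$ from below. Let $t>\tv m$ and consider the maximal dyadic squares $I$ with $m(I)>t|I|$. They have side less than 1 and satisfy $m(I)\le4t|I|$, and their union carries $m$ because $m$ is singular. This union therefore has area at least $\tv m/(4t)$. Since $m^*>t$ on it, we get $[m]\ge\tv m/4$, and the lemma follows.
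\end{proof}

\end{document}
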